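\documentclass[11pt,reqno]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathsf{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Birkhoff contraction without the Markov property:\\
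a square-root law for filters of $\psi$-mixing signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the kernel of a Markov chain has finite diameter in the Hilbert metric, its
filter forgets the prior exponentially fast. We study what remains of this for
an arbitrary signal, of which one knows only the Birkhoff coefficient $\tau(m)$
between past and future across a gap of $m$ steps, or equivalently the
$\psi$-mixing rate. Suppose that $\sum_m\tau(m)/m<\infty$, and that the signal is
seen through a memoryless channel whose output laws overlap uniformly. We prove
that, after $n$ observations, the mean total variation error caused by a
square-integrable change of prior is $O(\tau(\ell)+\kappa^{n/\ell})$, uniformly in
$\ell$, with $\kappa<1$. Polynomial rates therefore pass to the filter unchanged,
while exponential mixing gives the rate $e^{-c\sqrt n}$. The square root is
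optimal, already for a stationary binary signal in a binary symmetric channel,
and no strictly positive mixing rate guarantees exponential stability. For
bounded likelihood ratios we also give a Hilbert-metric bound along every
observation path. Under exponential mixing it is polynomial, and no
superpolynomial bound holds uniformly over such signals. The main tool is a
strong data processing inequality for dependent sources, with a constant
independent of the number of observations.
\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how much of Birkhoff's contraction
theorem survives, in its application to nonlinear filtering, once the Markov
property is taken away. We ask how the rate at which a signal forgets its past
determines the rate at which its filter forgets the prior.

Birkhoff \cite{birkhoff} showed that a positive linear map whose image has
diameter $\Delta$ in the Hilbert projective metric $\cH$ contracts that metric by
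the factor $\tau=\tanh(\Delta/4)$. Multiplication by a positive likelihood does
not change $\cH$. Hence the filter of a Markov chain whose kernel has $\tau<1$ is
exponentially stable, whatever is observed. This argument is due to Atar and
Zeitouni \cite{AZ}; see also \cite{LO,BCL}. Cohen and Fausti \cite{CF} proved
that the bounded distance $\cT=\tanh(\cH/4)$ contracts by the same factor, and
that $2\cT$ is a sharp upper bound for the total variation distance. In their
formulation, $\tau$ is the $\cT$-diameter of the set of all predictions that the
kernel can make.

Read in this way, Birkhoff's coefficient needs no kernel. For any process $X$,
let $\tau(m)$ be the $\cT$-diameter of the set of all predictions of its future
that can be made from its past, when $m$ symbols in between are left out. Up to
constants, and once it is small, this is the classical $\psi$-mixing coefficient
\cite{bradley}. What is lost without the Markov property is the right to iterate:
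the diameter is no longer a Lipschitz constant.

Little seems to be known about rates in this situation. For Markov signals there
is a large theory beyond Birkhoff's condition, see for example
\cite{BK,DFMP,vH09}. Van Handel \cite{vH12} showed that tail triviality of the
signal does not ensure stability, even with nondegenerate observations. The
closest work to ours is that of Tong and van Handel \cite{TvH}, who proved that
stationary absolutely regular processes, Markov or not, remain ergodic when
conditioned on nondegenerate observations. Their mixing hypothesis is weaker than
ours, and their conclusion carries no rate. Rates are known if one assumes,
instead of mixing, that the transition probabilities depend regularly on the
remote past. For factors of H\"older Gibbs measures, Chazottes and Ugalde
\cite{CU} obtained a stretched exponential rate, and the true rate is
exponential, see Piraino \cite{piraino}. These results may suggest that
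exponential mixing always passes to the filter.

It does not. If $\tau(m)$ decays exponentially and the output laws of the channel
overlap uniformly, then the mean error of the filter after $n$ observations is
\[
O\big(e^{-c\sqrt n}\big),
\]
and the exponent $1/2$ cannot be improved. More generally, the mixing rate
$e^{-m^\alpha}$ becomes $e^{-cn^{\alpha/(1+\alpha)}}$, and this exponent is optimal for
every $\alpha>0$. Polynomial rates suffer no loss. To our knowledge these are the
first optimal rates of filter stability that rest on a mixing rate alone.

Section~\ref{sec:defn} introduces the coefficient and the property that makes it
useful: it controls correlations after arbitrary conditioning on either side of
the gap. In Section~\ref{sec:pathwise} we bound the $\cT$-distance between two
filters along every observation path, for bounded likelihood ratios
(Theorem~\ref{thm:pathwise}). This yields only a polynomial rate under
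exponential mixing. Section~\ref{sec:mean} contains the main upper bound
(Theorem~\ref{thm:mean}). Its proof shows that adding noise to a block of the
signal destroys a fixed fraction of the information that would be lost by erasing
the block, however long the block is. A by-product is a version, for dependent
sources, of Witsenhausen's tensorization of maximal correlation
\cite{witsenhausen} (Corollary~\ref{cor:sdpi}). The lower bounds are in
Section~\ref{sec:optimal}; the main one (Theorem~\ref{thm:lower}) uses a
stationary binary signal. Finally, Section~\ref{sec:tv} shows that
Theorem~\ref{thm:mean} becomes false if mixing is measured in total variation
instead of in $\cH$.

Several ingredients are borrowed. Following the conditional variance of the
prior likelihood ratio is the approach of Kim and Mehta \cite{KM,mehta} to hidden
Markov models. The recursion over overlapping blocks comes from the theory of
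spin systems \cite{BCC,CP}, and conditional maximal correlations were used by
Peyre \cite{peyre}. The positivity argument in Section~\ref{sec:optimal} is the
standard induction for polymer models, see \cite{SS}.

\section{The Birkhoff coefficient of a process: definitions and conditioning}
\label{sec:defn}

\begin{notation}
All random elements take values in Polish spaces. We write
$x_{i:k}=(x_i,\dots,x_k)$, and $x_{\le k}$, $x_{>k}$ for the two halves of a
sequence. The norm of $L^2(\Prob)$ is $\|\cdot\|_2$. As in \cite{CF}, $\tv{\mu-\nu}$
is the total mass of $|\mu-\nu|$. A \emph{rate} is a non-increasing sequence
$t:\{0,1,\dots\}\to[0,1]$.
\end{notation}

For non-zero finite measures $\mu,\nu$, let
\[
\cH(\mu,\nu)=\inf\{\log(b/a): a,b>0,\ a\nu\le\mu\le b\nu\},\qquad
\cT(\mu,\nu)=\tanh\big(\cH(\mu,\nu)/4\big),
\]
with $\inf\emptyset=\infty$ and $\tanh\infty=1$. We use the following result of
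\cite[Section~5]{CF}: for probability measures,
\begin{equation}\label{eq:CF}
\tv{\mu-\nu}\le2\,\cT(\mu,\nu).
\end{equation}

\begin{defn}[Birkhoff coefficient]
For $\sigma$-algebras $\cL,\cR$ on a probability space, let $\Delta(\cL,\cR)$ be the
supremum of $\cH\big(\Prob(\cdot\,|A)|_{\cR},\Prob(\cdot\,|A')|_{\cR}\big)$ over
$A,A'\in\cL$ of positive probability. For a process $X=(X_k)_{k\in\Z}$ and $m\ge0$,
set
\[
\Delta(m)=\sup_{k\in\Z}\Delta\big(\sigma(X_{\le k}),\sigma(X_{>k+m})\big),\qquad
\tau(m)=\tanh\big(\Delta(m)/4\big).
\]
\end{defn}

When it is finite, $\Delta(\cL,\cR)$ is the least $\Delta$ such that
\begin{equation}\label{eq:cross}
\E[FG]\,\E[F'G']\le e^{\Delta}\,\E[FG']\,\E[F'G]
\end{equation}
for all non-negative $\cL$-measurable $F,F'$ and $\cR$-measurable $G,G'$. For
indicators this restates the definition. The general case follows by monotone
convergence, as both sides are additive in each argument. In particular,
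$\Delta(\cL,\cR)=\Delta(\cR,\cL)$. We record that
\begin{equation}\label{eq:exp}
e^{\Delta(m)}-1=\frac{4\tau(m)}{(1-\tau(m))^2}\le16\,\tau(m)
\qquad\text{if }\tau(m)\le1/2.
\end{equation}

\begin{exmp}
Let $\psi(m)$ be the supremum of $|\Prob(A\cap B)/(\Prob(A)\Prob(B))-1|$ over past and
future events separated by a gap of length $m$. Then \eqref{eq:cross} gives
$\tau(m)\le\psi(m)\le e^{\Delta(m)}-1$, so $\tau(m)\to0$ exactly when $X$ is
$\psi$-mixing, and at the same speed. For a Markov chain with kernel $P$, $\tau(m)$
is at most the Birkhoff coefficient of $P^{m+1}$. The process is $m$-dependent if
and only if $\tau(m)=0$. Applying a function to each symbol cannot increase
$\tau(m)$.
\end{exmp}

\subsection{Conditional correlations}

The first lemma is standard.

\begin{lemma}\label{lem:dobrushin}
Let $U,V$ be random elements. Suppose that the conditional laws of $V$ given
$U=u$ are pairwise within total variation distance $2\delta$, and those of $U$
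given $V=v$ within $2\delta'$. Then, for square-integrable $h(U)$,
\[
\Var\big(\E[h(U)\,|\,V]\big)\le\delta\delta'\,\Var h(U).
\]
\end{lemma}

\begin{proof}
The operator $Th=\E[\E[h(U)|V]\,|\,U]$ is self-adjoint and positive semi-definite,
and $\osc(Th)\le\delta\delta'\osc h$, where $\osc=\sup-\inf$. Let $h$ be bounded and
centred, with $\|h\|_2=1$. By the spectral theorem and Jensen's inequality,
\[
\langle h,Th\rangle^n\le\langle h,T^nh\rangle\le(\delta\delta')^n\osc h .
\]
Letting $n\to\infty$ gives $\Var(\E[h|V])=\langle h,Th\rangle\le\delta\delta'$. Bounded
functions are dense, so the claim follows.
\end{proof}

The next lemma is our substitute for the Markov property. Part (i) is a
conditional form of Hopf's eigenvalue bound \cite{hopf}.

\begin{lemma}\label{lem:cond}
Let $\cL_0\subset\cL$ and $\cR_0\subset\cR$ be countably generated $\sigma$-algebras.
Suppose $\Delta(\cL,\cR)\le\Delta$, and put $\tau=\tanh(\Delta/4)$.
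\begin{enumerate}[label=(\roman*)]
\item If $h\in L^2$ is $\cL\vee\cR_0$-measurable, then
\[
\big\|\E[h|\cL_0\vee\cR]-\E[h|\cL_0\vee\cR_0]\big\|_2
\le\tau\,\big\|h-\E[h|\cL_0\vee\cR_0]\big\|_2 .
\]
\item If $\Delta<\infty$ and $h\ge0$ is integrable and $\cL$-measurable, then
\[
e^{-\Delta}\,\E[h|\cL_0]\le\E[h|\cL_0\vee\cR]\le e^{\Delta}\,\E[h|\cL_0].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\Delta<\infty$. Suppose first that all four $\sigma$-algebras are
finite, and condition on an atom of $\cL_0\vee\cR_0$. Let $U$ and $V$ be the atoms of
$\cL$ and $\cR$ that occur. Their conditional joint law is proportional to a
submatrix of their unconditional joint law. Its cross-ratios are therefore at
most $e^\Delta$. By \eqref{eq:CF}, Lemma~\ref{lem:dobrushin} applies with
$\delta=\delta'=\tau$. On our atom $h$ is a function of $U$, and averaging over the
atoms gives (i).

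In general, take finite $\sigma$-algebras $\cL_0^n\subset\cL^n$ and
$\cR_0^n\subset\cR^n$ increasing to the four given ones. Apply the finite case to
$\E[h|\cL^n\vee\cR_0^n]$, and use martingale convergence in $L^2$.

(ii) For $A\in\cL_0$ and $B\in\cR$ of positive probability, apply \eqref{eq:cross}
with $F=h\one_A$, $F'=\one_A$ and $\{G,G'\}=\{\one_B,1\}$. This gives
$e^{-\Delta}\E[h|A]\le\E[h|A\cap B]\le e^\Delta\E[h|A]$, and we conclude again by
martingale convergence.
\end{proof}

\subsection{Observations and filters}

From now on $X$ is the \emph{signal}. It need not be Markov or stationary. Given
$X$, the observations $Y_k$, $k\in\Z$, are independent with laws $G_k(X_k,\cdot)$.
We use three conditions on the kernels $G_k$, each uniform in $k$, $x$ and $x'$.
In the last two, $G_k(x,\cdot)$ has a jointly measurable density $g_k(x,\cdot)>0$
with respect to a $\sigma$-finite measure $\lambda_k$.
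\begin{enumerate}[label=(A\arabic*)]
\item $\tv{G_k(x,\cdot)-G_k(x',\cdot)}\le2(1-\eps)$ for some $\eps\in(0,1)$.
\item $\int g_k(x,y)^2/g_k(x',y)\,\lambda_k(dy)\le\Gamma$ for some $\Gamma<\infty$.
\item $g_k(x,y)\le e^{\omega}g_k(x',y)$ for all $y$, for some $\omega\in(0,\infty)$.
\end{enumerate}
A fixed finite channel with positive entries satisfies all three. A bounded
sensor in additive nondegenerate Gaussian noise satisfies (A1) and (A2). An
erasure channel satisfies (A1).

Write $Z_k=(X_k,Y_k)$. If $F\ge0$ depends on $Z_{\le k}$ and $G\ge0$ on $Z_{>k+m}$,
then $\E[FG|X]=\E[F|X_{\le k}]\,\E[G|X_{>k+m}]$. By \eqref{eq:cross}, the process
$Z$ has the same coefficients $\Delta(m)$ and $\tau(m)$ as $X$.

\begin{defn}[Filter]
A \emph{prior} is a function $f\ge0$ of $X_{\le0}$ with $\E f=1$. Let
$d\Prob^f=f\,d\Prob$, with expectation $\E^f$. The filter started from $f$ is
\[
\pi_n^f=\Prob^f(X_{>n}\in\cdot\,|\,Y_{1:n}),
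\]
and we write $\pi_n$ for the filter started from $f=1$.
\end{defn}

A prior changes the law of the past, and leaves the conditional law of the future
given the past unchanged. Since the present state no longer summarizes the
future, we let $\pi_n^f$ predict all of it. The more usual filter
$\Prob^f(X_n\in\cdot\,|\,Y_{1:n})$ is covered in Remarks~\ref{rmk:usual}
and~\ref{rmk:wass}.

\section{Contraction along every observation path}\label{sec:pathwise}

Under (A3), Bayes' formula defines the filter for every sequence $y$:
\begin{equation}\label{eq:bayes}
\pi_n^f(B)\ \propto\ \E\Big[f\prod_{k=1}^ng_k(X_k,y_k)\,\one_B(X_{>n})\Big].
\end{equation}
The following is the direct counterpart of the theorem of Atar and Zeitouni.

\begin{thm}\label{thm:pathwise}
Assume \textup{(A3)}, and that $\Delta(m_0)<\infty$ for some $m_0\ge1$. Then, for all
priors $f,f'$, all sequences $y$ and all $n,m\ge1$,
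\[
\cT(\pi_n^f,\pi_n^{f'})\le4\tau(m)+C\exp\big(-e^{-\omega m}\,n/m\big),
\qquad C=e^{\Delta(m_0)+(2\omega+1)m_0+1}.
\]
In particular, if $\tau(m)=O(e^{-cm})$, the left-hand side is $O(n^{-c/(2\omega)})$.
\end{thm}

\begin{proof}
Let $H_j=\cH(\pi_j^f,\pi_j^{f'})$. Fix $j\ge0$ and $m\ge1$, and write $\mu=\pi_j^f$,
$\nu=\pi_j^{f'}$ and $\rho=e^{-\omega m}$. Let $S$ integrate out the first $m$
coordinates of a measure. By \eqref{eq:bayes}, the filters at time $j+m$ are
proportional to $S(w\mu)$ and $S(w\nu)$, where $w$ is the product of $m$
likelihoods, rescaled so that $\rho\le w\le1$. In particular, $H_j$ is
non-increasing.

By \eqref{eq:cross} and \eqref{eq:bayes}, $\cH(S\mu,S\nu)\le\Delta(m)$. As
$\rho S\mu\le S(w\mu)\le S\mu$, and likewise for $\nu$, we get
$H_{j+m}\le\Delta(m)+2\omega m$. Thus $H_{m_0}\le\Delta(m_0)+2\omega m_0$.

Now let $j\ge m_0$, and take the best constants in
\[
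a\nu\le\mu\le b\nu,\qquad\bar a\,S\nu\le S\mu\le\bar b\,S\nu ,
\]
so that $a\le\bar a\le\bar b\le b$. Since $b\nu-\mu$ is a non-negative measure,
\[
S\big(w(b\nu-\mu)\big)\ge\rho\,S(b\nu-\mu)\ge\rho(b-\bar b)\,S\nu
\ge\rho(b-\bar b)\,S(w\nu).
\]
In the same way $S(w(\mu-a\nu))\ge\rho(\bar a-a)S(w\nu)$. Hence
\[
e^{H_{j+m}}\le\frac{(1-\rho)b+\rho\bar b}{(1-\rho)a+\rho\bar a}
\le(1-\rho)\,e^{H_j}+\rho\,e^{\Delta(m)} .
\]
For the last step, the fraction is a convex combination of $b/a$ and the smaller
number $\bar b/\bar a$, and the weight of the latter is at least $\rho$ because
$\bar a\ge a$. Iterating, for $n\ge m_0$,
\[
e^{H_n}\le e^{\Delta(m)}+(1-\rho)^{\lfloor(n-m_0)/m\rfloor}e^{H_{m_0}}
\le e^{\Delta(m)}+Ce^{-\rho n/m}.
\]
The claim follows from $\tanh(H_n/4)\le(e^{H_n}-1)/4$ and \eqref{eq:exp}. It is
trivial if $\tau(m)>1/2$ or $n<m_0$, since $\cT\le1$. For the last assertion take
$m=\lfloor(\log n)/(2\omega)\rfloor$.
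\end{proof}

\section{Contraction in the mean}\label{sec:mean}

The proof above compares an observed block with an erased one, at a cost that is
exponential in the length of the block. This confines it to blocks of length
about $\log n$. When the observations are drawn from the model, we show that the
cost stays bounded.

\begin{thm}\label{thm:mean}
Assume \textup{(A1)}, and that $\tau\le t$ for a rate $t$ with
$\sum_{m\ge1}t(m)/m<\infty$. There is $\kappa\in(0,1)$, depending only on $\eps$ and
$t$, such that the following hold for all $n,\ell\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every prior $f\in L^2$,
\[
\E^f\tv{\pi_n^f-\pi_n}\le
\big(\tau(\ell)+\kappa^{\lfloor n/\ell\rfloor}\big)\sqrt{\Var f}.
\]
\item If \textup{(A2)} also holds, there is $C$, depending only on $\eps$, $t$ and
$\Gamma$, such that for every prior $f$,
\[
\E^f\tv{\pi_n^f-\pi_n}\le C\big(\tau(\ell)+\kappa^{n/\ell}\big).
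\]
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:rates}
Assume \textup{(A1)}, and let $e_n=\E^f\tv{\pi_n^f-\pi_n}$ for a prior $f\in L^2$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau(m)=O(m^{-p})$ with $p>0$, then $e_n=O(n^{-p})$.
\item If $\tau(m)=O(e^{-cm^\alpha})$ with $c,\alpha>0$, then
$e_n=O\big(e^{-c'n^{\alpha/(1+\alpha)}}\big)$ for some $c'>0$.
\item If $X$ is $m$-dependent for some $m$, then $e_n$ decays exponentially.
\end{enumerate}
If \textup{(A2)} also holds, these bounds hold uniformly over all priors.
\end{corollary}

\subsection{Comparing noise with erasure}

Throughout this subsection we work under the hypotheses of
Theorem~\ref{thm:mean}(i), and $f\in L^2$ is any function of $X$. For
$0\le i\le k\le\infty$, with $i$ finite, set
\[
\cG_{i,k}=\sigma(Y_{1:i},Z_{>k}),\qquad u_{i,k}=\E[f|\cG_{i,k}],\qquad
N(i,k)=\|u_{i,k}\|_2^2 ,
\]
where $\cG_{i,\infty}=\sigma(Y_{1:i})$. Given $X_{>k}$, the observations $Y_{>k}$ are
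independent of $(X,Y_{1:i})$. Therefore
\begin{equation}\label{eq:u}
u_{i,k}=\E[f\,|\,Y_{1:i},X_{>k}].
\end{equation}
The $\sigma$-algebra $\cG_{i,k}$ increases with $i$ and decreases with $k$. Moreover
$\cG_{i,k}\subset\cG_{j,j}$ whenever $k\ge j$, because $\cG_{j,j}$ contains all of
$Y_{>0}$. For nested $\sigma$-algebras, the difference of the two values of $N$ is
the squared distance between the two conditional expectations.

For $i\le k<\infty$, define the non-negative quantities
\[
V(i,k)=N(i,i)-N(i,k),\qquad D(i,k)=N(i,i)-N(k,k).
\]
Here $V$ is the information about $f$ that is lost when the block $X_{i+1:k}$ is
erased, and $D$ is what is lost when it is replaced by $Y_{i+1:k}$. Note that $D$
is additive: $D(i,j)+D(j,k)=D(i,k)$.

\begin{prop}\label{prop:compare}
There is $K\in(1,\infty)$, depending only on $\eps$ and $t$, such that
$V(i,k)\le K\,D(i,k)$ for all $0\le i\le k<\infty$.
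\end{prop}

We first treat short blocks, and then show that $V$ is almost subadditive over
overlapping blocks.

\begin{lemma}\label{lem:short}
We have $V(i,k)\le\eps^{-(k-i)}D(i,k)$.
\end{lemma}

\begin{proof}
Let $W=(Y_{1:i},X_{>k})$. By \eqref{eq:u}, $u_{i,i}$ is a function of
$(W,X_{i+1:k})$, and by the tower property
\[
u_{k,k}=\E[u_{i,i}\,|\,W,Y_{i+1:k}],\qquad u_{i,k}=\E[u_{i,i}\,|\,W].
\]
Given $(W,X_{i+1:k})$, the law of $Y_{i+1:k}$ is $\bigotimes_{j=i+1}^kG_j(X_j,\cdot)$.
Coupling the coordinates one at a time, (A1) shows that any two such laws are
within distance $2(1-\eps^{k-i})$. Apply Lemma~\ref{lem:dobrushin} conditionally on
$W$, with $\delta=1-\eps^{k-i}$ and $\delta'=1$, and take expectations:
\[
N(k,k)-N(i,k)\le(1-\eps^{k-i})\,V(i,k).
\]
The left-hand side equals $V(i,k)-D(i,k)$.
\end{proof}

\begin{lemma}\label{lem:twoblock}
If $0\le i\le a\le b\le k<\infty$, then
\[
\big(1-2\tau(b-a)\big)\,V(i,k)\le V(i,b)+V(a,k).
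\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(b-a)$. We have $V(i,k)=V(i,b)+\|u_{i,b}-u_{i,k}\|_2^2$. To bound the
last term we insert the observations $Y_{i+1:a}$. Let
\[
p=\|u_{a,b}-u_{a,k}\|_2,\qquad q=\|u_{a,k}-u_{i,k}\|_2 .
\]
Since $N(a,b)\le N(a,a)\le N(i,i)$, we have
\[
p^2=N(a,b)-N(a,k)\le V(a,k),\qquad p^2+q^2=N(a,b)-N(i,k)\le V(i,k).
\]
By the tower property,
\[
u_{i,b}-u_{i,k}=\E[u_{a,b}-u_{a,k}\,|\,\cG_{i,b}]
+\big(\E[u_{a,k}|\cG_{i,b}]-\E[u_{a,k}|\cG_{i,k}]\big).
\]
The first term has norm at most $p$. To the second we apply
Lemma~\ref{lem:cond}(i), with
\[
h=u_{a,k},\quad\cL_0=\sigma(Y_{1:i}),\quad\cL=\sigma(Y_{1:a}),\quad
\cR_0=\sigma(Z_{>k}),\quad\cR=\sigma(Z_{>b}),
\]
and find that its norm is at most $\tau q$. Consequently
\[
\|u_{i,b}-u_{i,k}\|_2^2\le(p+\tau q)^2\le p^2+2\tau(p^2+q^2)
\le V(a,k)+2\tau V(i,k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
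As $t(m)\to0$, we can fix an integer $L_0\ge2$ with
$t(\lfloor\sqrt{L_0/2}\rfloor)\le1/4$. Put $K_0=\eps^{-L_0}$ and, for $s\ge0$,
\[
m_s=\big\lfloor\sqrt{L_s/2}\big\rfloor,\qquad L_{s+1}=L_s+m_s^2,\qquad
K_{s+1}=K_s\,\frac{1+1/m_s}{1-2t(m_s)} .
\]
Since $L_s/8\le m_s^2\le L_s/2$, the sequence $L_s$ grows geometrically, and each
dyadic interval $[2^j,2^{j+1})$ contains $m_s$ for a bounded number of indices $s$.
By Cauchy condensation $\sum_jt(2^j)<\infty$. Hence $\sum_s(1/m_s+t(m_s))<\infty$, and
$K_s$ increases to a finite limit $K$.

We show by induction that $V(i,k)\le K_sD(i,k)$ whenever $k-i\le L_s$. For $s=0$
this is Lemma~\ref{lem:short}. Assume it for $s$, and let $L_s<k-i\le L_{s+1}$. The
points
\[
a_r=k-L_s+rm_s,\qquad r=0,\dots,m_s,
\]
satisfy $i<k-L_s\le a_r\le i+2m_s^2\le i+L_s<k$. For $1\le r\le m_s$, apply
Lemma~\ref{lem:twoblock} with $(a,b)=(a_{r-1},a_r)$. Both blocks on its right-hand
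side have length at most $L_s$, so
\begin{align*}
\big(1-2t(m_s)\big)V(i,k)&\le K_s\big(D(i,a_r)+D(a_{r-1},k)\big)\\
&=K_s\big(D(i,k)+D(a_{r-1},a_r)\big).
\end{align*}
Now average over $r$. As $\sum_rD(a_{r-1},a_r)\le D(i,k)$, we obtain
$V(i,k)\le K_{s+1}D(i,k)$.
\end{proof}

From here on, $\kappa=\sqrt{1-1/K}$.

\begin{corollary}[Strong data processing]\label{cor:sdpi}
Under the hypotheses of Theorem~\ref{thm:mean}(i), every square-integrable
function $f$ of the whole signal satisfies
\[
\Var\big(\E[f\,|\,(Y_k)_{k\in\Z}]\big)\le\kappa^2\,\Var f .
\]
\end{corollary}

\begin{proof}
Let $f$ be a centred function of $X_{1:n}$. Then $N(0,0)=\|f\|_2^2$ and
$N(k,k)\ge\|\E[f|Y_{>0}]\|_2^2$. Also $N(0,k)\le\tau(k-n)^2\|f\|_2^2$ for $k\ge n$, by
Lemma~\ref{lem:cond}(i). Letting $k\to\infty$ in $V(0,k)\le KD(0,k)$ gives
$\|\E[f|Y_{>0}]\|_2\le\kappa\|f\|_2$. The hypotheses are invariant under shifts of
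time, so the same holds with $Y_{>-j}$ in place of $Y_{>0}$, for every $j\ge0$. Let
$j\to\infty$. By shifting again, the claim holds for all functions of finitely many
symbols, and these are dense.
\end{proof}

\subsection{Stability of the filter}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By Bayes' formula, $d\pi_n^f/d\pi_n=u_{n,n}/u_{n,\infty}$, $\Prob^f$-almost surely.
Hence
\begin{equation}\label{eq:error}
\E^f\tv{\pi_n^f-\pi_n}=\E|u_{n,n}-u_{n,\infty}| .
\end{equation}
The right-hand side is continuous in $f\in L^1$, so in both parts we may assume
$f\in L^2$. Then \eqref{eq:error} is at most $\sqrt{v(n)}$, where
\[
v(j)=N(j,j)-N(j,\infty).
\]
Since $N(j,\infty)$ increases with $j$, we have $D(j,j+\ell)\le v(j)-v(j+\ell)$. In
particular, $v$ is non-increasing.

Suppose that $j_0$ and $M$ satisfy
\begin{equation}\label{eq:M}
v(j_0)\le M,\qquad\|u_{j,j+\ell}-u_{j,\infty}\|_2^2\le\tau(\ell)^2M
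\quad\text{for all }j\ge j_0,\ \ell\ge1 .
\end{equation}
For $j\ge j_0$, Proposition~\ref{prop:compare} then gives
\[
v(j)=V(j,j+\ell)+\|u_{j,j+\ell}-u_{j,\infty}\|_2^2
\le K\big(v(j)-v(j+\ell)\big)+\tau(\ell)^2M .
\]
Rearranging, $v(j+\ell)\le\kappa^2v(j)+(1-\kappa^2)\tau(\ell)^2M$. By iteration,
\begin{equation}\label{eq:rec}
v(j+r\ell)\le\kappa^{2r}v(j)+\tau(\ell)^2M,\qquad j\ge j_0,\ r\ge0 .
\end{equation}
Thus, for $n\ge j_0$,
\begin{equation}\label{eq:final}
\sqrt{v(n)}\le\big(\tau(\ell)+\kappa^{\lfloor(n-j_0)/\ell\rfloor}\big)\sqrt M .
\end{equation}
It remains to check \eqref{eq:M} in each case.

(i) Take $j_0=0$ and $M=\Var f$. Clearly $v(0)\le M$. The second bound is
Lemma~\ref{lem:cond}(i), with $h=f$, $\cL_0=\sigma(Y_{1:j})$, $\cL=\sigma(Z_{\le j})$,
$\cR=\sigma(Z_{>j+\ell})$ and $\cR_0$ trivial.

(ii) Take $j_0\ge1$ with $t(j_0)\le1/2$, so that $e^{\Delta(j_0)}\le9$. Let
$w=\E[f|X_{>j_0}]$. Then $\E w=1$, and $w\le9$ by Lemma~\ref{lem:cond}(ii). Let $p$
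and $p^f$ be the conditional densities of $Y_{1:j_0}$ given $X_{>j_0}$ under $\Prob$
and $\Prob^f$, so that $u_{j_0,j_0}=w\,p^f/p$. Both densities are mixtures of
products $\prod_{k=1}^{j_0}g_k(x_k,\cdot)$. By (A2) and the joint convexity of
$(a,b)\mapsto a^2/b$, we have $\int(p^f)^2/p\le\Gamma^{j_0}$. Therefore
\[
N(j_0,j_0)\le\Gamma^{j_0}\,\E w^2\le9\,\Gamma^{j_0}.
\]
For $j\ge j_0$, both $N(j,\infty)$ and $\|u_{j,j+\ell}-u_{j,\infty}\|_2^2$ are at most
$N(j_0,j_0)$. If $\tau(\ell)\le1/2$, then Lemma~\ref{lem:cond}(ii) and \eqref{eq:exp}
also give $|u_{j,j+\ell}-u_{j,\infty}|\le16\,\tau(\ell)\,u_{j,\infty}$. Whether or not
$\tau(\ell)\le1/2$, it follows that \eqref{eq:M} holds with $M=48^2\,\Gamma^{j_0}$. Now
\eqref{eq:final} gives (ii) with $C=\kappa^{-j_0-1}\sqrt M$. For $n<j_0$ the bound in
(ii) exceeds $2$, so there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
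For (b) take $\ell=\lceil n^{1/(1+\alpha)}\rceil$ in the theorem, and for (c) take a
fixed $\ell$ with $\tau(\ell)=0$. For (a), suppose $\tau(m)\le Bm^{-p}$. Fix
$r\ge\max(j_0,1)$ with $\kappa^{2r}\le4^{-p}/2$, and set $w_s=4^{ps}v(r2^s)$. Then
\eqref{eq:rec}, with $j=r2^s$ and $\ell=2^s$, gives $w_{s+1}\le w_s/2+4^pB^2M$. As
$w_0\le M$, the sequence $w_s$ is bounded by a constant times $M$. Since $v$ is
non-increasing, $v(n)=O(Mn^{-2p})$.
\end{proof}

\begin{rmk}\label{rmk:usual}
The same bounds hold, with $n-1$ in place of $n$, for the conditional law of
$X_{\ge n}$ given $Y_{1:n}$, and hence for the usual filter. Indeed, its mean error
is $\E|u_{n-1,n-1}-u_{n,\infty}|$, whose square is at most
$N(n-1,n-1)-N(n,\infty)\le v(n-1)$. In cases (b) and (c), the Borel--Cantelli lemma
gives rates of the same form $\Prob^f$-almost surely.
\end{rmk}

\begin{rmk}
Condition (A1) cannot be omitted, by a well-known example (see \cite{BCL}). Let
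$\xi_k$ be independent fair signs, $X_k=(\xi_{k-1},\xi_k)$ and $Y_k=\xi_{k-1}\xi_k$.
Then $\tau(1)=0$. Yet the filter started from $f=1+\xi_0$ always knows $\xi_n$, while
under $\pi_n$ this sign is fair.
\end{rmk}

\section{Optimality of the rates}\label{sec:optimal}

In this section the signal takes values in $\{-1,1\}$ and is seen through the
binary symmetric channel $g(x,y)=(1+\theta xy)/2$, with $\theta\in(0,1)$ fixed. This
channel satisfies (A1)--(A3).

\subsection{A stationary binary signal}

The mechanism is as follows. Give a slight bias to the parity of every $\ell$th
symbol in an interval of length $n$. A gap of length $\ell$ hides one of these
symbols, and with it the whole bias. A bias of size $t(\ell)$ is therefore
compatible with the mixing rate $t$. Noise, however, only multiplies the bias by
about $\theta^{n/\ell}$. We superpose such biases at all positions and all lengths.

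\begin{thm}\label{thm:lower}
For every strictly positive rate $t$ there is a stationary $\{-1,1\}$-valued signal
with $\tau\le t$ for which $f=1+X_0$ is a prior and, for every $n\ge1$,
\[
\Prob^f\Big(\tv{\pi_n^f-\pi_n}\ge\frac1{6(n+2)^3}\,
\max_{1\le\ell\le n}t(\ell)\,(\theta/3)^{n/\ell}\Big)\ge\frac12 .
\]
The same bound holds for the marginal laws of $X_{n+1}$ under $\pi_n^f$ and $\pi_n$.
\end{thm}

\begin{corollary}\label{cor:sharp}
Let $e_n=\E^f\tv{\pi_n^f-\pi_n}$ for this signal. Whatever the strictly positive
rate $t$, we have $n^{-1}\log e_n\to0$. If $t(m)=e^{-m^\alpha}$ with $\alpha>0$, there
are $0<c<C$ such that, for all large $n$,
\[
\exp\big(-Cn^{\alpha/(1+\alpha)}\big)\le e_n\le\exp\big(-cn^{\alpha/(1+\alpha)}\big).
\]
\end{corollary}

\begin{proof}
For each fixed $\ell$, the theorem gives
$\liminf_n n^{-1}\log e_n\ge\ell^{-1}\log(\theta/3)$, while $e_n\le2$. For the second
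claim take $\ell=\lceil n^{1/(1+\alpha)}\rceil$, and use Corollary~\ref{cor:rates}(b).
\end{proof}

To construct the signal, let $\ell_n\in\{1,\dots,n\}$ attain the maximum in
Theorem~\ref{thm:lower}. Intervals below are intervals of integers. Set
\[
A_n=\{0,n+1\}\cup\big(\ell_n\Z\cap[1,n]\big),\qquad r_n=\lfloor n/\ell_n\rfloor,\qquad
\delta_n=\frac{t(\ell_n)}{2^{|A_n|}(n+2)^3}.
\]
Thus $|A_n|=r_n+2\le n+2$, and consecutive points of $A_n$ are at most $\ell_n$
apart. Call each translate of $A_n$ a \emph{check of type $n$}. The type of a check
is determined by its diameter. Give each check $A$ of type $n$ a real weight $z_A$
with $|z_A|\le\delta_n$. For finite $\Lambda\subset\Z$ and $x\in[-1,1]^\Lambda$, define
\[
\Xi_\Lambda(x)=\sum_{\mathcal C}\ \prod_{A\in\mathcal C}z_Ax^A,\qquad
x^A=\prod_{i\in A}x_i .
\]
The sum runs over all families $\mathcal C$ of pairwise disjoint checks contained
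in $\Lambda$, including the empty family.

\begin{lemma}\label{lem:polymer}
For all such weights, all $x\in[-1,1]^\Lambda$ and all $i\in\Lambda$, we have
$\Xi_\Lambda>0$ and $\frac12\le\Xi_\Lambda/\Xi_{\Lambda\setminus\{i\}}\le\frac32$.
\end{lemma}

\begin{proof}
Separating the families according to the check that contains $i$,
\begin{equation}\label{eq:delete}
\Xi_\Lambda=\Xi_{\Lambda\setminus\{i\}}
+\sum_{A:\ i\in A\subset\Lambda}z_Ax^A\,\Xi_{\Lambda\setminus A}.
\end{equation}
We argue by induction on $|\Lambda|$, starting from $\Xi_\emptyset=1$. The induction
hypothesis gives $0<\Xi_{\Lambda\setminus A}\le2^{|A|-1}\Xi_{\Lambda\setminus\{i\}}$. Exactly
$|A_n|$ checks of type $n$ contain $i$, so
\[
\sum_{A\ni i}|z_A|\,2^{|A|-1}\le\frac12\sum_{n\ge1}\frac1{(n+2)^2}\le\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give all checks of type $n$ the same weight $z_n\in\{-\delta_n,\delta_n\}$. The signs
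will be chosen at the end. By \eqref{eq:delete}, the average of $\Xi_\Lambda$ over
$x_i\in\{-1,1\}$ is $\Xi_{\Lambda\setminus\{i\}}$. Hence the positive functions
$2^{-|\Lambda|}\Xi_\Lambda$ on $\{-1,1\}^\Lambda$ are consistent probability
distributions, and they define a stationary process $X$. Each $X_i$ is a fair
sign, so $f=1+X_0$ is a prior, and $\Prob^f=\Prob(\cdot\,|X_0=1)$.

\emph{The mixing rate.} Let $\Lambda=L\cup R$, where $L\subset(-\infty,k]$ and
$R\subset(k+m,\infty)$ are finite. A check of type $n$ that lies in $\Lambda$ and meets
both $L$ and $R$ must jump over the gap, so $\ell_n>m$. There are at most $n+1$ such
checks of each type. Multiply their weights by $s\in[0,1]$. At $s=0$ we have
$\Xi_\Lambda=\Xi_L\Xi_R$. For every $s$, Lemma~\ref{lem:polymer} gives
$\Xi_{\Lambda\setminus A}\le2^{|A|}\Xi_\Lambda$. Since the derivative of $\Xi_\Lambda$ with
respect to the weight of $A$ is $x^A\Xi_{\Lambda\setminus A}$,
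\[
\Big|\frac{d}{ds}\log\Xi_\Lambda\Big|
\le\sum_{n:\ \ell_n>m}(n+1)\,2^{|A_n|}\delta_n\le t(m).
\]
At $s=1$ we therefore have $|\log(\Xi_\Lambda/(\Xi_L\Xi_R))|\le t(m)$. This gives
\eqref{eq:cross} with $\Delta=4t(m)$ for indicators of cylinder events, and hence for
all events by approximation. So $\tau(m)\le\tanh t(m)\le t(m)$, whatever the signs.

\emph{The filter.} Fix $n$. The function $\Xi_\Lambda$ is affine in each variable.
Averaging it against $1+\theta x_iy_i$ over $x_i\in\{-1,1\}$ thus replaces $x_i$ by
$\theta y_i$. Consequently, on the event $Y_{1:n}=y$,
\[
2\,\pi_n^f(X_{n+1}=1)=\frac{\Xi_{[0,n+1]}(1,\theta y,1)}{\Xi_{[0,n]}(1,\theta y)},
\qquad
2\,\pi_n(X_{n+1}=1)=\frac{\Xi_{[1,n+1]}(\theta y,1)}{\Xi_{[1,n]}(\theta y)} .
\]
The only check of type $n$ or higher in $[0,n+1]$ is $A_n$, and it contains both
endpoints. It follows that
\[
2\,\pi_n^f(X_{n+1}=1)-2\,\pi_n(X_{n+1}=1)=a(y)+z_n\,b(y),
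\]
where $a$ and $b$ depend only on $z_1,\dots,z_{n-1}$, and
\[
|b(y)|=\theta^{r_n}\,
\frac{\Xi_{[0,n]\setminus A_n}(\theta y)}{\Xi_{[0,n]}(1,\theta y)}
\ge\theta^{r_n}\Big(\frac23\Big)^{r_n+1}
\]
by Lemma~\ref{lem:polymer}. The law of $Y_{1:n}$ under $\Prob^f$ is
$2^{-n}\Xi_{[0,n]}(1,\theta y)$, which also depends only on $z_1,\dots,z_{n-1}$.

For each $y$, at least one of the two numbers $|a(y)\pm\delta_nb(y)|$ is at least
$\delta_n|b(y)|$. Having fixed $z_1,\dots,z_{n-1}$, we can therefore choose the sign of
$z_n$ so that, with $\Prob^f$-probability at least $1/2$,
\[
|a+z_nb|\ge\delta_n\,\theta^{r_n}\Big(\frac23\Big)^{r_n+1}
=\frac{t(\ell_n)\,(\theta/3)^{r_n}}{6(n+2)^3}.
\]
Later choices do not affect this statement. The left-hand side is the total
variation distance between the two laws of $X_{n+1}$, and $r_n\le n/\ell_n$.
\end{proof}

\begin{rmk}\label{rmk:wass}
Observing $Y_{n+1}=y$ changes a conditional mean $p$ of $X_{n+1}$ into
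$(p+\theta y)/(1+\theta yp)$. This map has derivative at least
$(1-\theta)/(1+\theta)$, so the lower bound passes to the usual filter, up to this
factor.

The example then has a consequence for Markov signals. The past
$\mathbf X_n=(X_n,X_{n-1},\dots)$ is a stationary Markov chain. Give its state space
the metric $2^{-j}$, where $j\ge0$ is the first lag at which two pasts differ. By
\eqref{eq:CF} and martingale convergence, for almost every starting point the law
of $\mathbf X_{2m}$ is within Wasserstein distance $\tau(m)+2^{-m}$ of equilibrium.
Taking $t(m)=e^{-m}$, we see that exponential convergence to equilibrium in a
Wasserstein distance, uniformly over almost all starting points, does not imply
exponential stability of the filter. This is so even for a positive, locally
constant likelihood.
\end{rmk}

\subsection{The worst observation path}

An atypical observation path can do more harm, because it can make the majority of
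a short block almost certain. The next result shows that the logarithmic scale in
Theorem~\ref{thm:pathwise} is the right one. Here the signal may depend on $n$.

\begin{prop}\label{prop:worst}
Let $t$ be a rate, let $n\ge1$, and let $b$ be the least odd integer with
$b\ge2\theta^{-2}\log(4n)$. There is a $\{-1,1\}$-valued signal with $\tau\le t$ for
which $f_\pm=1\pm X_0$ are priors and, along the path $y\equiv1$,
\[
\cT(\pi_n^{f_+},\pi_n^{f_-})\ge t(2b)/2 .
\]
In particular, no superpolynomial pathwise bound holds uniformly over the signals
with $\tau(m)\le e^{-m}$.
\end{prop}

\begin{proof}
Let $\phi(x_{1:n})$ be the product of the majority signs of the blocks
$[(j-1)b+1,jb]$, $1\le j\le n/b$. Put $\delta=t(2b)$. Let $X$ have density
$1+\delta\,x_0\,\phi(x_{1:n})\,x_{n+1}$ with respect to independent fair signs.

The density lies in $[1-\delta,1+\delta]$, so $\tau(m)\le\delta$ for every $m$. Consider
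a gap of length at least $2b$. If it misses $[0,n+1]$, its two sides are
independent. If it meets $[0,n+1]$, it contains $0$, or $n+1$, or a whole block. The
corresponding factor has mean zero, so the two sides are again independent. Thus
$\tau(m)=0$ for $m\ge2b$, and $\tau\le t$.

By \eqref{eq:bayes}, the mean of $X_{n+1}$ under $\pi_n^{f_\pm}$ is
$\pm\delta\,\E\phi(\xi)$, where the $\xi_i$ are independent signs of mean $\theta$. By
Hoeffding's inequality, each majority of $\xi$ is negative with probability at most
$e^{-\theta^2b/2}\le1/(4n)$. Hence $\E\phi(\xi)\ge1/2$, and \eqref{eq:CF} completes the
proof.
\end{proof}

\section{Mixing in total variation and mixing in $\cH$}\label{sec:tv}

For a finite Markov chain, one-step contraction in total variation already gives
exponential stability in the mean \cite{BK}. One may therefore ask whether
Theorem~\ref{thm:mean} needs the Hilbert metric at all. Define the uniform mixing
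coefficient
\[
\varphi(m)=\sup\tfrac12\tv{\Prob(X_{>k+m}\in\cdot\,|B)-\Prob(X_{>k+m}\in\cdot)},
\]
where the supremum is over $k$ and over $B\in\sigma(X_{\le k})$ of positive
probability. By \eqref{eq:CF}, $\varphi\le\tau$. We use the erasure channel, which
returns $X_k$ with probability $1-\eps$ and a blank otherwise.

\begin{prop}\label{prop:tv}
Let $t$ be a rate, $\eps\in(0,1)$, $n\ge1$ and
$\ell=\lceil\log(2n)/\log(1/\eps)\rceil$. There are a signal with $\varphi\le t$, on a
finite alphabet depending on $n$, and a prior $f$ with $\Var f=1$, such that under
the erasure channel
\[
\E^f\tv{\pi_n^f-\pi_n}\ge t(\ell)/2 .
\]
\end{prop}

\begin{proof}
Let $\mathcal A$ be the family of subsets of $[1,n]$ that meet every interval of
$\ell$ sites contained in $[1,n]$. Take the alphabet $\{-1,1\}^{\mathcal A}$, and let
the $X_k$, $k\ne n+1$, be independent and uniform. Let $\xi$ be a fixed coordinate of
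$X_0$, and put $\delta=t(\ell)$. With probability $\delta$, independently of these
symbols, set
\[
X_{n+1}(A)=\xi\prod_{k\in A}X_k(A)\qquad\text{for all }A\in\mathcal A .
\]
Otherwise let $X_{n+1}$ be uniform and independent of the other symbols.

Given any event of the past, the law of the future dominates $1-\delta$ times the
uniform law. Hence $\varphi\le\delta$. Now take a gap of length at least $\ell$. If it
is not contained in $[1,n]$, its two sides are clearly independent. If it is, then
it meets every $A\in\mathcal A$. Different sets $A$ use different coordinates, so
$X_{n+1}$ is then uniform and independent of the other symbols outside the gap.
Thus $\varphi(m)=0$ for $m\ge\ell$, and $\varphi\le t$.

Let $f=1+\xi$. The set $A$ of unerased sites in $[1,n]$ belongs to $\mathcal A$ with
probability at least $1-n\eps^\ell\ge1/2$. On this event $X_{n+1}(A)$ has mean
$\pm\delta$ under $\pi_n^f$, and mean zero under $\pi_n$.
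\end{proof}

\begin{rmk}
For $t(m)=e^{-m}$ this lower bound is a fixed negative power of $n$, up to a
constant. Theorem~\ref{thm:mean}(i) is therefore false with $\varphi$ in place of
$\tau$. The step that fails is Lemma~\ref{lem:cond}: closeness in total variation,
unlike closeness in $\cH$, does not survive conditioning. The example uses large
alphabets. We do not know the optimal rate for exponentially $\varphi$-mixing or
absolutely regular signals on a fixed finite alphabet.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AZ} R.~Atar and O.~Zeitouni. Exponential stability for nonlinear
filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:697--725, 1997.

\bibitem{BCL} P.~Baxendale, P.~Chigansky and R.~Liptser. Asymptotic stability of
the Wonham filter: ergodic and nonergodic signals. \emph{SIAM J. Control Optim.},
43:643--669, 2004.

\bibitem{BCC} L.~Bertini, N.~Cancrini and F.~Cesi. The spectral gap for a
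Glauber-type dynamics in a continuous gas. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.}, 38:91--108, 2002.

\bibitem{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans.
Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{BK} X.~Boyen and D.~Koller. Tractable inference for complex stochastic
processes. In \emph{Proc. 14th Conference on Uncertainty in Artificial
Intelligence}, pages 33--42, 1998.

\bibitem{bradley} R.~C. Bradley. Basic properties of strong mixing conditions. A
survey and some open questions. \emph{Probab. Surv.}, 2:107--144, 2005.

\bibitem{CP} P.~Caputo and D.~Parisi. Block factorization of the relative entropy
via spatial mixing. \emph{Comm. Math. Phys.}, 388:793--818, 2021.

\bibitem{CU} J.-R. Chazottes and E.~Ugalde. On the preservation of Gibbsianness
under symbol amalgamation. In \emph{Entropy of Hidden Markov Processes and
Connections to Dynamical Systems}. Cambridge University Press, 2011.

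\bibitem{CF} S.~N. Cohen and E.~Fausti. Hyperbolic contractivity and the Hilbert
metric on probability measures. arXiv:2309.02413, 2023.

\bibitem{DFMP} R.~Douc, G.~Fort, E.~Moulines and P.~Priouret. Forgetting the
initial distribution for hidden Markov models. \emph{Stochastic Process. Appl.},
119:1235--1256, 2009.

\bibitem{hopf} E.~Hopf. An inequality for positive linear integral operators.
\emph{J. Math. Mech.}, 12:683--692, 1963.

\bibitem{KM} J.~W. Kim and P.~G. Mehta. Variance decay property for filter
stability. \emph{IEEE Trans. Automat. Control}, 69, 2024.

\bibitem{LO} F.~Le~Gland and N.~Oudjane. Stability and uniform approximation of
nonlinear filters using the Hilbert metric and application to particle filters.
\emph{Ann. Appl. Probab.}, 14:144--187, 2004.

\bibitem{mehta} P.~G. Mehta. Duality theory for filter stability in hidden Markov
models. arXiv:2610.15085, 2026.

\bibitem{peyre} R.~Peyre. Tensorizing maximal correlations. Preprint, 2010.

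\bibitem{piraino} M.~Piraino. Projections of Gibbs states for H\"older potentials.
\emph{J. Stat. Phys.}, 170:952--961, 2018.

\bibitem{SS} A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the
independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.},
118:1151--1261, 2005.

\bibitem{TvH} X.~T. Tong and R.~van Handel. Conditional ergodicity in infinite
dimension. \emph{Ann. Probab.}, 42:2243--2313, 2014.

\bibitem{vH09} R.~van Handel. The stability of conditional Markov processes and
Markov chains in random environments. \emph{Ann. Probab.}, 37:1876--1925, 2009.

\bibitem{vH12} R.~van Handel. On the exchange of intersection and supremum of
$\sigma$-fields in filtering theory. \emph{Israel J. Math.}, 192:763--784, 2012.

\bibitem{witsenhausen} H.~S. Witsenhausen. On sequences of pairs of dependent
random variables. \emph{SIAM J. Appl. Math.}, 28:100--113, 1975.

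\end{thebibliography}

\end{document}
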